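# Set-Driven Learning in Polynomial Time and the P versus NP Problem

Claude

*Autonomous unpublished manuscript*

**Key words:** Algorithmic Learning Theory, Indexed Families, Order Independence, Computational Complexity

## Abstract

Lange and Zeugmann asked whether, provided P ≠ NP, some indexed family can be learned efficiently from positive data, but not efficiently by a set-driven learner. We study this question for class-comprising learners with polynomial update time, polynomially many prediction errors, and hypotheses that can be evaluated in polynomial time.

We construct an indexed family with an efficient learner that is consistent, conservative and strong-monotonic. Unless NP = RP, the family has no efficient set-driven learner. Unless P = NP, it has no efficient monotonic learner that is even rearrangement-independent. Both bounds hold for every hypothesis space with polynomial-time membership.

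We also prove converses. All efficient, consistent, strong-monotonic learners can be made set-driven, keeping these properties, *if and only if* P = NP. They can all be replaced by efficient probabilistic set-driven learners, with no monotonicity demand, *if and only if* NP = RP. For deterministic set-driven learners with no monotonicity demand, a gap between the two assumptions remains. No deterministic black-box reduction closes it for our family unless NP = coNP.

## 1. Introduction

A language learner receives its examples one after another, but the target language does not depend on their order. A learner is called *set-driven* if its guess is a function of the set of examples received. It is called *rearrangement-independent* if it may also use the number of examples, counted with repetitions. Schäfer-Richter [21] and Fulk [11] showed that the first demand restricts learning in the limit, while the second does not.

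Lange and Zeugmann [17] examined both demands for indexed families. One of their central results is that every conservative learner can be made set-driven, if the hypothesis space may contain languages outside the target family. They also report Stephan's corresponding theorem for strong-monotonic learners. These learners never guess a proper superset of the target, and they have no need for the order of their data. Further relations between order independence and other constraints were found by Kinber and Stephan [14], Kötzing and Schirneck [16], and Berger et al. [5]. All these results concern learners without resource bounds.

At the end of [17], the authors ask what happens in polynomial time. They suggest that, provided P ≠ NP, some efficiently learnable indexed family may have no efficient set-driven learner. The closest earlier result we know is the analogous separation of consistent from inconsistent learning by Wiehagen and Zeugmann [24]. We know of no published answer for set-driven learning.

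Three points need care. First, polynomial update time alone means little, since a learner can postpone its work (cf. Pitt [20], Case and Kötzing [8]). Following Pitt, we also bound the number of examples that contradict the current guess. Second, the order-dependent learner should be of a kind to which the simulations of [17] apply, so that the obstacle is computational. Third, a lower bound should survive a change of the hypothesis space, since such a change is what makes those simulations work.

Our main result, Theorem 3, meets these demands. Its family has an efficient, consistent, conservative and strong-monotonic learner. An efficient set-driven learner for it would imply NP = RP, and one that is also monotonic would imply P = NP. Theorems 1 and 2 provide simulations, which turn these bounds into the equivalences of Corollaries 4 and 5. Thus we confirm the suggestion of [17] under its original assumption for monotonic and strong-monotonic set-driven learners. For arbitrary set-driven learners we need NP ≠ RP, and Theorem 6 gives a reason.

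Lower bounds valid for all hypothesis spaces usually rest on cryptography (cf., e.g., Bun, Cohen and Desai [7]). In PAC learning there are barriers to basing them on NP-hardness (cf. Applebaum, Barak and Xiao [3]), although Blanc et al. [6] obtained time-sample tradeoffs in this way. We use a feature particular to set-driven learning from positive data: once all of a finite target has appeared, the guess must be exactly right.

The main construction associates with a formula a collection of finite sets that is easy to sample. If the formula is unsatisfiable, these sets can be learned with few errors. We make them targets, so a set-driven learner must not generalize from any of them. If the formula is satisfiable, the same sets fall into very long chains, so a learner with few errors must generalize from almost all of them. A learner that sees its data in order simply counts its errors, and thereby notices when it is climbing a long chain. A single set, however, reveals nothing about the satisfying assignment that links it to its predecessors.

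## 2. Preliminaries

Languages are subsets of $\Sigma^*$, where $\Sigma=\{0,1\}$. Finite objects, including indices, are coded as strings in a standard way. We write $\subset$ for proper inclusion and $[n]$ for $\{1,\dots,n\}$. Logarithms are binary. For a finite sequence $\sigma$ of strings, $\sigma^+$ is its range and $\|\sigma\|$ is the length of its code. No entry of $\sigma$ is longer than $\|\sigma\|$.

An *indexed family* $\mathcal L=(L_j)$ is a sequence of nonempty languages with uniformly decidable membership. For $L\in\mathcal L$, let $size(L)$ be the length of its shortest index. A *text* for $L$ is an infinite sequence $t=x_0,x_1,\dots$ with range $L$. We put $t_n=(x_0,\dots,x_n)$.

A *hypothesis space* $\mathcal G=(G_j)$ is a sequence of grammars with uniformly decidable membership. It is *polynomial* if "$x\in L(G_j)$" is decidable in time polynomial in $|j|+|x|$. An *inductive inference machine* (IIM) $M$ computes an index $M(\sigma)$ from every nonempty finite sequence $\sigma$. We write $M[\sigma]$ for the language $L(G_{M(\sigma)})$.

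**Definition 1 (Gold [12]).** $M$ *learns* $\mathcal L$ if, for every $L\in\mathcal L$ and every text $t$ for $L$, the sequence $M(t_n)$ is eventually constant and its limit describes $L$.

Learning is class-comprising throughout, that is, $\mathcal G$ may describe languages outside $\mathcal L$. The conditions in the next two definitions are imposed only on texts $t$ for languages $L\in\mathcal L$ and on their initial segments.

**Definition 2 ([22], [21]).** $M$ is *set-driven* if $M(\sigma)$ depends only on $\sigma^+$. It is *rearrangement-independent* if $M(\sigma)$ depends only on $\sigma^+$ and the number of entries of $\sigma$.

**Definition 3 ([2], [13], [23]).** $M$ is called

- *consistent* if $t_n^+\subseteq M[t_n]$;
- *strong-monotonic* if $M[t_n]\subseteq M[t_{n+1}]$;
- *monotonic* if $M[t_n]\cap L\subseteq M[t_{n+1}]\cap L$;
- *weak-monotonic* if $t_{n+1}^+\subseteq M[t_n]$ implies $M[t_n]\subseteq M[t_{n+1}]$;
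- *conservative* if $t_{n+1}^+\subseteq M[t_n]$ implies $M(t_{n+1})=M(t_n)$,

in each case for all $n$. Strong-monotonic IIMs and conservative IIMs are weak-monotonic.

**Definition 4 (cf. Pitt [20]).** An *error* of $M$ on $t$ is a number $n$ with $x_{n+1}\notin M[t_n]$. An IIM learning $\mathcal L$ is *efficient* if

1. its hypothesis space is polynomial,
2. it computes $M(\sigma)$ in time polynomial in $\|\sigma\|$, and
3. for some polynomial $q$, it makes at most $q(size(L))$ errors on every text for every $L\in\mathcal L$.

Let *PLIM* be the collection of indexed families learned by an efficient and consistent IIM. Requiring the IIM to be strong-monotonic, monotonic, weak-monotonic or conservative gives *PSMON*, *PMON*, *PWMON* and *PCONSV*, respectively. As in [17], the prefixes *s-* and *r-* add set-drivenness and rearrangement-independence.

**Lemma 1.** *Let $M$ learn $\mathcal L$, let $L\in\mathcal L$, and let $\sigma^+\subseteq L$.*

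(a) *If $M$ is weak-monotonic and $L\subseteq M[\sigma]$, then $M[\sigma]=L$.*

(b) *If $M$ is strong-monotonic, then $M[\sigma]\subseteq L$.*

(c) *If $M$ is monotonic and $L\subseteq U\in\mathcal L$, then $M[\sigma]\cap U\subseteq L$.*

(d) *If $M$ is set-driven and $\sigma^+=L$, then $M[\sigma]=L$.*

*Proof.* Extend $\sigma$ to a text for $L$. On it, $M$ eventually guesses $L$. In (a) and (b), the guessed languages can only grow after $\sigma$. In (c), their intersections with $U$ can only grow, because every initial segment also begins a text for $U$. In (d), the guess never changes after $\sigma$. □

The lower bounds use two published results. The first is the PCP theorem in its standard form for 3-CNF formulas.

**Proposition 1 (Arora et al. [4]).** *There are a constant $\varepsilon_0>0$ and a polynomial-time map from Boolean formulas $\psi$ to CNF formulas $\varphi$, with three distinct variables per clause, such that the following holds. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses of $\varphi$.*

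The second is a special case of the existence of explicit strong extractors of linear degree.

**Proposition 2 (Zuckerman [25]).** *For all constants $\delta,\varepsilon\in(0,1)$ there is a polynomial-time computable family of maps $Ext:\{0,1\}^d\times[\Delta]\to\{0,1\}^{b}$, for all large $d$, with $\Delta=O(d)$ and $b\ge\delta d/2$, such that the following holds. If $y$ is uniform on a set of at least $2^{\delta d}$ strings, and $i$ is independent and uniform on $[\Delta]$, then $(i,Ext(y,i))$ is within statistical distance $\varepsilon$ of uniform.*

## 3. Efficient Learning with Set-driven IIMs

We begin with the simulations, since they show which assumptions a lower bound must make.

Let $M$ witness $\mathcal L\in$ *PWMON* with error bound $q$, and let $L\in\mathcal L$. An *error sequence* is a nonempty sequence $(x_0,\dots,x_n)$ with $x_{i+1}\notin M[x_0,\dots,x_i]$ for all $i<n$. An error sequence over $L$ has at most $q(size(L))+1$ entries. By consistency, they are distinct.

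For nonempty $D\subseteq L$, let $\kappa(D)$ be the largest number of entries of an error sequence over $D$. Among the sequences attaining it, let $\sigma(D)$ be the one whose code is first in length-lexicographic order. We use $\kappa$ as a potential, in the spirit of Littlestone's optimal algorithm [18].

**Lemma 2.** *Let $\emptyset\ne D\subseteq D'\subseteq L$.*

(a) *$\kappa(D)\le\kappa(D')$, and equality implies $D'\subseteq M[\sigma(D)]$.*

(b) *Every error sequence $\sigma$ over $L$ with $\kappa(L)$ entries satisfies $M[\sigma]=L$.*

(c) *If $\sigma(L)^+\subseteq D$, then $\sigma(D)=\sigma(L)$.*

*Proof.* An error sequence $\sigma$ can be prolonged by any string outside $M[\sigma]$. This gives (a) and, with Lemma 1(a), also (b). Part (c) follows from the definition. □

**Theorem 1.** *Let $M$ witness $\mathcal L\in$ PWMON. Then $\mathcal L$ is learned by a consistent set-driven IIM that has the hypothesis space and the error bound of $M$ and runs in polynomial time with an oracle for SAT. In particular, P = NP implies PWMON $\subseteq$ s-PLIM.*

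*Proof.* On an input with range $D$, output $M(\sigma(D))$. The sequence $\sigma(D)$ is found by prefix search among the repetition-free sequences over $D$, using the oracle. By Lemma 2(a), the machine is consistent and each of its errors increases $\kappa$. By Lemma 2(b) and (c), it converges correctly. □

This machine need not be strong-monotonic, even if $M$ is. A familiar remedy is to unite the guesses of $M$ over all arrangements of the data (cf. [16]). We must do so while keeping membership in NP and still converging to a single index.

**Theorem 2.** *If P = NP, then s-PSMON = PSMON.*

*Proof.* Let $M$ witness $\mathcal L\in$ *PSMON*. For a finite nonempty set $E$, let $\lambda(E)$ be the length of its longest string. For $p\ge1$, let $K_p(E)$ consist of all $x$ for which there are nonempty sequences $\sigma_1,\dots,\sigma_i$, $1\le i\le p$, such that

- $\sigma_1^+\subseteq E$, $\ \sigma_{j+1}^+\subseteq M[\sigma_j]$ for all $j<i$, and $x\in M[\sigma_i]$;
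- each $\sigma_j$ has at most $p$ entries, all of length at most $\max\{|x|,\lambda(E)\}$.

With $p$ written in unary, membership in $K_p(E)$ is in NP, hence in P. So the pairs $(E,p)$ form a polynomial hypothesis space. The set $K_p(E)$ is monotone in both $p$ and $E$. By Lemma 1(b) and induction, $E\subseteq L\in\mathcal L$ implies $K_p(E)\subseteq L$.

Call a finite set $D$ *saturated* if it contains every string in $M[\sigma(D)]$ of length at most $\|\sigma(D)\|$. Call it *defective* if $K_{3\kappa(D)}(D)\setminus M[\sigma(D)]$ contains a string of length at most $\lambda(D)$. Since P = NP, both properties are decidable in polynomial time.

**IIM $\hat M$:** Given an input with range $D$, output
$$
(E(D),p(D))=\begin{cases}
(D,\ 3\kappa(D)) & \text{if $D$ is not saturated,}\\
(\sigma(D)^+,\ 3\kappa(D)+1) & \text{if $D$ is saturated and not defective,}\\
(D,\ 3\kappa(D)+2) & \text{if $D$ is saturated and defective.}
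\end{cases}
$$

*Claim 1. $\hat M$ learns $\mathcal L$ efficiently and consistently.*

Its guess always contains $M[\sigma(D)]$. Hence it is consistent, and every error increases $\kappa$. On a text for $L$, eventually $\sigma(D)=\sigma(L)$ and $D$ is saturated. Such a $D$ is not defective, because $M[\sigma(L)]=L$. From then on the output is $(\sigma(L)^+,3\kappa(L)+1)$, which describes $L$.

*Claim 2. If $D\subseteq D'\subseteq L$, then $p(D)\le p(D')$. If, moreover, $D$ is saturated and $\kappa(D)=\kappa(D')$, then $\sigma(D)=\sigma(D')$.*

The inequality is clear if $\kappa(D)<\kappa(D')$ or if $D$ is not saturated. Otherwise, $D'\subseteq M[\sigma(D)]$ by Lemma 2(a), and $\|\sigma(D')\|\le\|\sigma(D)\|$. By saturation, all entries of $\sigma(D')$ lie in $D$. Hence $\sigma(D')=\sigma(D)$. Therefore $D'$ is saturated, and it is defective if $D$ is.

*Claim 3. $\hat M$ is strong-monotonic.*

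Let $D\subseteq D'\subseteq L$. If $D'$ falls under the first or third case, the required inclusion follows from Claim 2 and the monotonicity of $K$. So let $D'$ fall under the second case, and put $p=3\kappa(D')$. If $p(D)=p+1$, the two outputs coincide by Claim 2. Otherwise $p(D)\le p$, so every $x$ in the guess on $D$ belongs to $K_p(D')$.

*Case 1.* $|x|\le\lambda(D')$. Then $x\in M[\sigma(D')]$, since $D'$ is not defective.

*Case 2.* $|x|>\lambda(D')$. Put $\sigma(D')$ in front of the sequences witnessing $x\in K_p(D')$. Since $D'\subseteq M[\sigma(D')]$, the result witnesses $x\in K_{p+1}(\sigma(D')^+)$.

In both cases $x$ belongs to the guess on $D'$. □

We now come to the main result. It is stated so that it also covers rearrangement-independent IIMs.

**Theorem 3.** *There is an indexed family $\mathcal L^*$ of finite languages, with membership uniformly decidable in polynomial time, that has the following properties.*

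(1) *$\mathcal L^*$ is learned by an efficient IIM that is consistent, conservative and strong-monotonic.*

(2) *If $\mathcal L^*$ is learned by an efficient IIM that is monotonic and rearrangement-independent, then P = NP.*

(3) *If $\mathcal L^*$ is learned by an efficient set-driven IIM, or by an efficient IIM that is weak-monotonic and rearrangement-independent, then NP = RP.*

*The IIMs in (2) and (3) may be inconsistent and may use any polynomial hypothesis space.*

*Proof.* We first define the family. A *tag* is a tuple $z=(c,\varphi,d,k,H,1^{m^5})$ with the following components.

- $c\in\{0,1\}$ is the *type* of $z$.
- $\varphi$ is a CNF formula with $m$ clauses, each on three distinct variables. Repeated clauses count as different clauses.
- $d,k\in[m]$.
- $H$ is a circuit assigning a clause $H(y,\ell,j)$ of $\varphi$ to all $y\in\{0,1\}^d$, $\ell\in[d]$ and $j\in[k]$.

Binary words of length at most $d$ are *nodes* of a tree. Those of length $d$ are *leaves*, and we identify them with the numbers $0,\dots,2^d-1$. For a set $Y$ of leaves and a *level* $\ell\in[d]$, put
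$$H_\ell(Y)=\{H(y,\ell,j)\mid y\in Y,\ j\in[k]\}.$$

Let $U_z$ be the set of all strings $x=(z,y,\alpha)$, where $y$ is a leaf and $\alpha$ gives a *pattern* $\alpha_{\ell,j}\in\{0,1\}^3$ for each $\ell\in[d]$ and $j\in[k]$. We call $y$ the leaf of $x$. The pattern $\alpha_{\ell,j}$ is read as an assignment to the variables of the clause $H(y,\ell,j)$.

For each type we define below an operator $cl_z$, which maps nonempty subsets of $U_z$ to subsets of $U_z$. It will have three properties:

(C1) $D\subseteq cl_z(D)$.

(C2) $D\subseteq D'$ implies $cl_z(D)\subseteq cl_z(D')$.

(C3) "$x\in cl_z(D)$" is decidable in polynomial time from $z$, $x$ and a list of $D$.

A nonempty set $S$ is *closed* if $cl_z(S)=S$. A sequence $x_1,\dots,x_n$ over $U_z$ is *escaping* if $x_{i+1}\notin cl_z(\{x_1,\dots,x_i\})$ for $1\le i<n$. The tag $z$ is *tame* if no escaping sequence has more than $m^5$ entries.

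**The family $\mathcal L^*$ consists of the sets $U_z$ for all tags $z$, together with all closed sets of all tame tags.**

To index it, fix an algorithm that decides by exhaustive search whether $z$ is tame and $S$ is a closed subset of $U_z$. The index $(z,S,1^p)$, with $S$ listed explicitly, denotes $S$ if this algorithm accepts within $p$ steps. Otherwise it denotes $U_z$. Malformed indices denote one fixed $U_{z_0}$. Membership is then decidable in polynomial time, and $size(U_z)=O(|z|)$. Other languages may have only long indices, but the learner below takes no advantage of this.

**Proof of Assertion (1).** We add a counter to the closure algorithm of learning with one-sided error (cf. Natarajan [19]). A hypothesis is a nonempty list $\sigma$ over some $U_z$. It describes $cl_z(\sigma^+)$ if it has at most $m^5$ entries, and $U_z$ otherwise.

**IIM $M^*$:** Begin with the list containing the first example. Append each later example that lies outside the language currently described. Output the list.

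By (C1)–(C3), this machine runs in polynomial time, has a polynomial hypothesis space, and is consistent, conservative and strong-monotonic. It makes at most $m^5\le|z|$ errors. Hence it converges, and its final guess contains the target.

Its guesses are also contained in the target. This is clear for $U_z$. If the target is a closed set $S$ of a tame tag, the list is escaping and so has at most $m^5$ entries. It therefore describes a subset of $cl_z(S)=S$. This proves (1).

The other two assertions use the following supply of tags. Let $h$ be the binary entropy function, and put $\gamma=\varepsilon_0/5$.

**Lemma 3.** *Fix an integer $a\ge3$ and $\theta\in(0,1/2)$ with $h(\theta)\le1/a$. There are a constant $k$ and a polynomial-time map that turns a formula $\psi$ and a type $c$ into a tag $z=(c,\varphi,d,k,H,1^{m^5})$ with these properties.*

(H1) *If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment satisfies fewer than $(1-2\gamma)m$ clauses.*

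(H2) *If $|Y|\ge m^2$, then at most $\theta d$ levels $\ell$ satisfy $|H_\ell(Y)|<(1-\gamma)m$.*

(H3) *$2^d=m^a$, $\ m\ge100d^3$, $\ |z|\le m^6$, and $|U_z|=m^{a(3k+1)}$.*

*Proof.* Apply Proposition 1. Repeat the clauses cyclically until their number $m$ is a power of two exceeding a sufficiently large constant. This at most halves the fraction of falsified clauses, so (H1) holds.

Put $d=a\log m$. Apply Proposition 2 with $\delta=2/a$ and $\varepsilon=\gamma\theta/2$, and truncate the output to $\log m$ bits, which name a clause. Choose a constant $k$ with $kd\ge\Delta$. Distribute the seeds $i\in[\Delta]$ cyclically over the $kd$ pairs $(\ell,j)$, so that each is used at most $2kd/\Delta$ times. Let $H(y,\ell,j)=Ext(y,i)$, where $i$ is the seed of $(\ell,j)$.

Suppose $|Y|\ge m^2=2^{\delta d}$. Call $i$ bad if $|Ext(Y,i)|<(1-\gamma)m$. For a bad seed, the output has distance more than $\gamma$ from uniform. So at most $\theta\Delta/2$ seeds are bad, and at most $\theta kd$ pairs carry a bad seed. A level counted in (H2) has bad seeds at all its $k$ pairs. This gives (H2).

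The circuit $H$ can be built in time polynomial in $d=a\log m$. Hence, for large $m$, the tuple $z$ is a tag and (H3) holds. □

Now let $N$ be an efficient IIM learning $\mathcal L^*$. Since $size(U_z)=O(|z|)$, there is an integer $e\ge1$ such that $N$ makes at most $m^e$ errors on every text for $U_z$ whenever $m\ge 2$ and $|z|\le m^6$. This $e$ depends only on $N$. We apply Lemma 3 with $a=e+2$ and write $T=2^d$. Then
$$T\ge100\,(m^e+1). \tag{$*$}$$
Since $a$ and $k$ are constants, $U_z$ can be listed in time polynomial in $|\psi|$.

**Proof of Assertion (2).** Here we use tags of type 0. The underlying conflict graph is that of Feige et al. [10], with the gap amplified as in [25]. The count in Claim 1 is related to the bounds on semi-induced matchings of Chalermsook, Laekhanukit and Nanongkai [9].

The *literals* of $x\in U_z$ are those made true by its patterns. Call $x$ *valid* if every pattern satisfies its clause and no two literals of $x$ are opposite. Two valid strings *clash* if they have opposite literals. Let $cl_z(D)$ consist of

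- the members of $D$,
- all invalid strings of $U_z$, and
- every valid $x$ that clashes with a valid member of $D$ and has only literals occurring in valid members of $D$.

Properties (C1)–(C3) are immediate. Let $z$ be the tag of type 0 obtained from $\psi$.

*Claim 1. If $\psi$ is unsatisfiable, then $z$ is tame.*

In an escaping sequence, the entries after the first are valid and distinct. At most $6m$ of them have a literal that occurs in no earlier valid entry. Each of the others clashes with no earlier valid entry, so these others all agree with a single assignment. Being distinct, they have distinct leaves. Let $Y$ be the set of these leaves.

The assignment satisfies $H_\ell(Y)$ for every $\ell$. By (H1) and (H2), $|Y|<m^2$. Thus the sequence has at most $1+6m+m^2\le m^5$ entries.

For valid $x$, let $R_x$ arise from $U_z$ by deleting $x$ and all valid strings that clash with $x$.

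*Claim 2. $R_x$ is closed.*

The set $R_x$ contains all invalid strings and so is nonempty. Suppose $x'\in cl_z(R_x)\setminus R_x$. Every literal of $x'$ occurs in a valid string that does not clash with $x$. Hence $x'$ does not clash with $x$, and therefore $x'=x$. But $x$ clashes with no valid member of $R_x$, a contradiction.

Let $N$ be monotonic and rearrangement-independent.

**Algorithm $\mathcal A$:** Given $\psi$, compute $z$. For each valid $x$, form a sequence $\pi_x$ with range $R_x$ and exactly $2|U_z|$ entries. Accept if and only if $x\in N[\pi_x]$ for some valid $x$.

This takes polynomial time. If $\psi$ is unsatisfiable, every $R_x$ belongs to $\mathcal L^*$ by Claims 1 and 2. By Lemma 1(c), $\mathcal A$ rejects.

Suppose $\psi$ is satisfiable and $\mathcal A$ rejects. Fix an assignment satisfying $\varphi$. Let $x_1,\dots,x_T$ be the strings that agree with it, one for each leaf. They are valid, and no two clash. For $i\ge2$, the sequence $(x_1,\dots,x_{i-1})$ therefore extends to a sequence with range $R_{x_i}$ and $2|U_z|$ entries.

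By rearrangement-independence, the guess of $N$ on this extension omits $x_i$. The extension begins a text for $U_z$, so monotonicity gives $x_i\notin N[x_1,\dots,x_{i-1}]$. Thus $N$ makes at least $T-1$ errors on a text for $U_z$, contradicting $(*)$. Hence $\mathcal A$ decides SAT, and (2) follows.

**Proof of Assertion (3).** Without monotonicity, a guess on a large set says nothing about the guesses on its subsets. We must therefore present $N$ with sets that lie on a long chain, without knowing the chain. To this end we split a satisfying assignment into two shares by a one-time pad, and let each set show only one share per level.

We now use tags of type 1. A string $(z,y,\alpha)$ has the *items*
$$(u,\ H(y,\ell,j),\ \alpha_{\ell,j})\qquad(\ell\in[d],\ j\in[k]),$$
where $u$ is the prefix of $y$ of length $\ell$. We say that this item is located *at* $u$. The items of a set are those of its members. A set $D$ *refutes* a node $u$ if one of the following holds.

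(R1) Two items of $D$ at $u$ give different values to some variable.

(R2) $D$ has items $(u0,C,\beta)$ and $(u1,C,\beta')$ such that $\beta\oplus\beta'$ falsifies the clause $C$.

Here $\oplus$ is bitwise addition modulo 2. Every refuted node is a prefix of the leaf of some member of $D$. The *front* $f(D)$ is the largest leaf that is the leaf of a member of $D$ or has a prefix refuted by $D$. It is monotone in $D$.

A node other than the root is *near* a leaf $\tau$ if its parent is a prefix of $\tau$. Exactly $2d$ nodes are near $\tau$. We define $cl_z(D)$ to consist of all $x\in U_z$ such that

- the leaf of $x$ is at most $f(D)$, and
- every item of $x$ located at a node near $f(D)$ is an item of $D$.

Properties (C1) and (C3) are clear. For (C2) we use the following fact.

(F) A common prefix of two leaves is a prefix of every leaf between them.

Let $D\subseteq D'$, and let $x\in cl_z(D)$ have leaf $y$. Then $y\le f(D)\le f(D')$. By (F), a prefix of $y$ that is near $f(D')$ is also near $f(D)$. Hence $x\in cl_z(D')$.

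Let $z$ be the tag of type 1 obtained from $\psi$. For a leaf $\tau$ and a tuple $r=(r_1,\dots,r_d)$ of arbitrary assignments to the variables of $\varphi$, we define a set $S(\tau,r)\subseteq U_z$. A string belongs to it if and only if its leaf is at most $\tau$ and each of its items $(u,C,\beta)$ with $u$ near $\tau$ meets the following condition, where $\ell=|u|$.

- If $u$ is a prefix of $\tau$, then $\beta=r_\ell|_C$.
- Otherwise, $\beta\oplus r_\ell|_C$ satisfies $C$.

Here $r_\ell|_C$ is the restriction of $r_\ell$ to the variables of $C$. The set $S(\tau,r)$ always contains a string with leaf $\tau$.

*Claim 3. Every set $S=S(\tau,r)$ is closed.*

We show that $S$ refutes no prefix $u$ of $\tau$. Condition (R1) fails because any items at $u$ agree with $r_{|u|}$. For (R2), suppose $S$ has items $(u0,C,\beta)$ and $(u1,C,\beta')$. Since all leaves of $S$ are at most $\tau$, the node $u1$ is a prefix of $\tau$. Hence $\beta'=r_{|u|+1}|_C$, and $\beta\oplus\beta'$ satisfies $C$.

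So a refuted node is a prefix of some leaf less than $\tau$, but not of $\tau$. By (F), all leaves below it are less than $\tau$. Thus $f(S)=\tau$. Since the condition defining $S$ concerns each item separately, $cl_z(S)=S$.

*Claim 4. Let $w$ satisfy $\varphi$, and let $\rho=(\rho_1,\dots,\rho_d)$ be arbitrary assignments. For a leaf $\tau$ with bits $\tau_1,\dots,\tau_d$, put*
$$r^\tau_\ell=\begin{cases}\rho_\ell&\text{if }\tau_\ell=0,\\ \rho_\ell\oplus w&\text{if }\tau_\ell=1,\end{cases}\qquad S_\tau=S(\tau,r^\tau).$$
*Then $S_0\subset S_1\subset\dots\subset S_{T-1}$.*

Let $\tau<\tau'$ first differ in bit $i$, so that $\tau_i=0$ and $\tau'_i=1$. Take $x\in S_\tau$ and an item $(u,C,\beta)$ of $x$ with $u$ near $\tau'$. By (F), the parent of $u$ is also a prefix of $\tau$. Hence $u$ is near $\tau$ and $|u|\le i$.

If $|u|<i$, the two sets impose the same condition on the item. If $|u|=i$, then $u$ is a prefix of $\tau$, since the leaf of $x$ is at most $\tau$. Thus $\beta=\rho_i|_C$, and
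$$\beta\oplus r^{\tau'}_i|_C=w|_C$$
satisfies $C$. Therefore $x\in S_{\tau'}$. The inclusion is proper because $S_{\tau'}$ has a string with leaf $\tau'$.

*Claim 5. If $\psi$ is unsatisfiable, then $z$ is tame.*

Let $x_1,\dots,x_n$ be escaping, and let $f_i=f(\{x_1,\dots,x_i\})$. Say that $x_i$ *advances* if $i=1$ or its leaf exceeds $f_{i-1}$. The leaves of the advancing strings increase strictly. Let $Y$ be the set of these leaves.

*Step 1: $n\le|Y|\,(1+16md(d+1))$.*

Suppose $x_i$ does not advance, but $f_i>f_{i-1}$. Then $f_i$ is the last leaf below a refuted node, and this node is a prefix of a leaf at most $f_{i-1}$. By (F), it is a prefix of $f_{i-1}$. So $f_i$ arises from $f_{i-1}$ by replacing a suffix with ones, and it has more ones than $f_{i-1}$. Consequently, from an advancing string up to the step before the next one (or to the end), the front takes at most $d+1$ values.

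A string $x_i$ that does not advance must bring a new item at a node near $f_{i-1}$, since the sequence is escaping. For each value of the front there are only $2d\cdot8m$ possible items of this kind. This proves the bound.

For a node $u$, let $Y_u$ be the set of leaves in $Y$ with prefix $u$. Let $Y_u^-$ be $Y_u$ without its largest element, if there is one. If $u$ is a prefix of $v$, then $Y_v^-\subseteq Y_u^-$. Call a node $u$ other than the root *poor* if
$$|H_{|u|}(Y_u^-)|<(1-\gamma)m.$$

*Step 2: every inner node has a poor child.*

For any node $v$, the advancing strings with leaves in $Y_v^-$ do not refute $v$. Otherwise the front would already have reached the last leaf below $v$ before the advancing string with leaf $\max Y_v$ arrived. That string would then not advance.

Let $u$ be an inner node, and put $\ell=|u|+1$. Apply this observation to $u0$. Since (R1) fails, the items at $u0$ of the advancing strings with leaves in $Y_{u0}^-$ agree with one assignment $g_0$. In the same way we obtain an assignment $g_1$ for $u1$.

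Now apply the observation to $u$. Since $Y_{u0}^-\cup Y_{u1}^-\subseteq Y_u^-$ and (R2) fails, $g_0\oplus g_1$ satisfies every clause in
$$H_\ell(Y_{u0}^-)\cap H_\ell(Y_{u1}^-).$$
If neither child were poor, these would be at least $(1-2\gamma)m$ clauses, contradicting (H1).

*Step 3: $|Y|\le2dm^3$.*

Mark exactly one poor child of every inner node. Call $v$ *heavy* if $|Y_v|>m^2$. Leaves are not heavy. If $v$ is heavy and $u$ is a marked prefix of $v$, then
$$|H_{|u|}(Y_v^-)|\le|H_{|u|}(Y_u^-)|<(1-\gamma)m.$$
Since $|Y_v^-|\ge m^2$, Property (H2) shows that $v$ has at most $\theta d$ marked prefixes.

A node is determined by its length and the lengths of its marked prefixes. Hence the number of heavy nodes is at most
$$d\sum_{i\le\theta d}\binom di\le d\,2^{h(\theta)d}\le d\,2^{d/a}=dm.$$
If the root is not heavy, then $|Y|\le m^2$. Otherwise, each leaf in $Y$ has a prefix that is a non-heavy child of a heavy node. So $|Y|\le2dm\cdot m^2$.

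Steps 1 and 3, together with (H3), give $n\le66d^3m^4\le m^5$. This proves Claim 5.

Let $N$ be as in Assertion (3). In either case it is rearrangement-independent.

**Algorithm $\mathcal B$:** Given $\psi$, compute $z$. Choose $\tau$ and $r$ uniformly at random, and compute $S=S(\tau,r)$. Form a sequence $\pi$ with range $S$ and exactly $(\tau+1)|U_z|$ entries. Accept if and only if $S\subset N[\pi]\cap U_z$.

This takes polynomial time. If $\psi$ is unsatisfiable, then $S\in\mathcal L^*$ by Claims 3 and 5. By Lemma 1(d) or (a), $\mathcal B$ always rejects.

Suppose $\psi$ is satisfiable, and let $w$ satisfy $\varphi$. For each $\tau$, the map $\rho\mapsto r^\tau$ of Claim 4 is a bijection. We may therefore analyze $\mathcal B$ as though it chose $\rho$ and $\tau$ independently and uniformly, and used $S_\tau$.

Fix $\rho$. We build the beginning of a text for $U_z$ from blocks $0,\dots,T-1$, each with $|U_z|$ entries. Block $\tau$ lists $S_\tau$, with repetitions as needed. Every block after the first starts, if possible, with a string outside the current guess of $N$.

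After block $\tau$, the range is $S_\tau$ by Claim 4, and the length is $(\tau+1)|U_z|$. So the current guess is the one examined by $\mathcal B$. If $\mathcal B$ rejects for some $\tau<T-1$, this guess cannot contain $S_{\tau+1}$, and the next block starts with an error. Thus $\mathcal B$ rejects for at most $m^e+1$ values of $\tau$. By $(*)$, it accepts with probability at least $99/100$.

Hence SAT is in RP. This proves (3) and completes the proof of Theorem 3. □

**Corollary 4.** *The following are equivalent:*

(1) *P = NP,*

(2) *s-PSMON = PSMON,*

(3) *PSMON $\subseteq$ s-PMON.*

*Proof.* Theorem 2 shows that (1) implies (2), which clearly implies (3). By Theorem 3, (3) implies (1). □

Theorem 3 also shows that NP ≠ RP implies *PCONSV* $\not\subseteq$ *s-PLIM*. Under this assumption, Theorems 6 and 8 of [17] have no efficient counterparts.

The assumption NP ≠ RP is exactly the right one if set-driven learners may toss coins. A *probabilistic* IIM reads an infinite tape of fair bits, the same tape at every step. We call it an *efficient probabilistic set-driven learner* of $\mathcal L$ if the following holds. It uses a fixed polynomial hypothesis space. For every tape it is set-driven and obeys a fixed polynomial time bound. Finally, for some polynomial $q$ and every $L\in\mathcal L$, with probability at least $3/4$ it learns $L$ from all texts with at most $q(size(L))$ errors.

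**Corollary 5.** *Every family in PSMON has an efficient probabilistic set-driven learner if and only if NP = RP. The same is true for PCONSV and for PWMON.*

*Proof.* Suppose NP = RP. In Theorem 1, replace the oracle by a randomized algorithm with error at most $2^{-2n-3}$ on queries of length $n$, always using an initial part of the tape. As in Adleman's argument [1], with probability at least $1-\sum_{n\ge0}2^n2^{-2n-3}=3/4$ all queries are answered correctly. The machine can be run on a sorted list of the range of its input, so it is set-driven for every tape.

Conversely, $\mathcal L^*$ belongs to all three collections. Run Algorithm $\mathcal B$ with a probabilistic learner for $\mathcal L^*$ and a random tape. Unsatisfiable formulas are accepted with probability at most $1/4$. Satisfiable ones are accepted with probability at least $\frac34\cdot\frac{99}{100}>\frac23$. Hence NP $\subseteq$ BPP, which implies NP = RP (cf. Ko [15]). □

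Algorithm $\mathcal B$ uses a set-driven learner only through its *prediction oracle*. This oracle answers whether a given string belongs to the guess on a given finite set. The next theorem shows that a reduction of this kind is unlikely to work without random bits.

**Theorem 6.** *Suppose a deterministic polynomial-time oracle algorithm $\mathcal C$ decides SAT whenever it is given the prediction oracle of a set-driven IIM, of any running time, that learns $\mathcal L^*$ with at most $2m^5+1$ errors on languages whose tag has $m$ clauses. Then NP = coNP.*

*Proof.* We describe certificates of unsatisfiability. Error sequences refer to $M^*$. On sets contained in no $U_z$, all learners considered here guess the empty language.

A certificate is a rejecting run of $\mathcal C$, together with an error sequence $\sigma_D$ over $D$ for every queried set $D$ contained in some $U_z$. We require that

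(i) $D\subseteq M^*[\sigma_D]$, and queries about $D$ are answered according to $M^*[\sigma_D]$;

(ii) if $D\subset D'$ are two such sets and $D'\not\subseteq M^*[\sigma_D]$, then $\sigma_{D'}$ has more entries than $\sigma_D$.

All other queries must be answered negatively. These conditions can be checked in polynomial time.

Let $N_0$ be the learner obtained from $M^*$ by Theorem 1. For an unsatisfiable formula, the run with $N_0$ and the sequences $\sigma_D=\sigma(D)$ form a certificate, by Lemma 2(a).

Conversely, given a certificate, change $N_0$ to output $M^*(\sigma_D)$ on the finitely many listed sets $D$. The resulting IIM is set-driven. It learns $\mathcal L^*$, since all targets $L$ are finite, and for a listed $D=L$ we have $M^*[\sigma_D]=L$ by (i) and Lemma 1(b).

On any text, its errors at unlisted sets increase $\kappa$, so there are at most $m^5$ of them. Along its errors at listed sets, the number of entries of $\sigma_D$ increases strictly by (ii). So there are at most $m^5+1$ of those. The certified run is therefore a run with an admissible oracle, and the formula is unsatisfiable. □

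## 4. Efficient Learning with Rearrangement-Independent IIMs

Without time bounds, rearrangement-independence restricts neither strong-monotonic nor conservative learning (cf. [17]). Both statements change for efficient learners.

**Corollary 7.**

(1) *Each of the statements r-PSMON = PSMON and PSMON $\subseteq$ r-PMON is equivalent to P = NP.*

(2) *If NP ≠ RP, then r-PCONSV $\subset$ PCONSV and r-PWMON $\subset$ PWMON.*

*Proof.* Assertion (1) follows from Theorem 2 and Theorem 3(1) and (2). Assertion (2) follows from Theorem 3(1) and (3). □

For rearrangement-independent learners, some monotonicity demand is indispensable in Theorem 3. A learner that may overgeneralize avoids errors by guessing $\Sigma^*$, and it can use the length of its input as computing time. This is a form of Pitt's delaying technique [20].

**Theorem 8.** *PWMON $\subseteq$ r-PLIM.*

*Proof.* Let $M$ witness $\mathcal L\in$ *PWMON*, and add an index for $\Sigma^*$ to its hypothesis space.

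**IIM $\tilde M$:** Given an input with range $D$ and $n$ entries, list all error sequences $\sigma$ over $D$ with $\|\sigma\|\le\log n$. Call those with the largest number of entries *candidates*. If there is a candidate, and all candidates satisfy $D\subseteq M[\sigma]$, output $M(\sigma)$ for the one whose code is first in length-lexicographic order. Otherwise, guess $\Sigma^*$.

There are fewer than $2n$ codes to inspect. So $\tilde M$ runs in polynomial time, and it is consistent and rearrangement-independent.

Consider a text for $L\in\mathcal L$. After an error, the candidate just used no longer covers the data. Hence $\tilde M$ guesses $\Sigma^*$ until a candidate with more entries appears. It therefore makes at most $\kappa(L)$ errors, which is polynomial in $size(L)$.

Eventually $\sigma(L)$ is a candidate. From then on, all candidates yield $L$ by Lemma 2(b), and $\tilde M$ outputs $M(\sigma(L))$. □

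## 5. Summary

We have studied when efficient learners from positive data can do without the order of their examples. The table gives the conditions under which *every* family in *PSMON* has an efficient, consistent, deterministic learner of the indicated kind.

| | set-driven | rearrangement-independent |
|---|---|---|
| strong-monotonic | if and only if P = NP | if and only if P = NP |
| monotonic | if and only if P = NP | if and only if P = NP |
| weak-monotonic | if P = NP; only if NP = RP | if P = NP; only if NP = RP |
| no monotonicity demand | if P = NP; only if NP = RP | always |

For probabilistic learners in the sense of Corollary 5, the lower left entry becomes "if and only if NP = RP."

The single family $\mathcal L^*$ witnesses all the lower bounds. By Theorem 1, it has a set-driven learner with the same error bound as $M^*$. So the unordered data contain all the information needed, and the order only saves computation.

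Two questions remain. First, we have not shown that P ≠ NP suffices against deterministic set-driven learners with no monotonicity demand. By Theorem 6, a proof using $\mathcal L^*$ cannot be a deterministic black-box reduction unless NP = coNP. Second, our efficient learner $M^*$ is class-comprising. We do not know whether the same assumptions yield a separation in which the order-dependent learner is strong-monotonic and exact, that is, uses the target family itself as its hypothesis space.
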